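# A topological obstruction to almost global synchronization over all graphs except trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent flow of a sum of squared geodesic distances is known to be multistable on a closed, multiply connected manifold when the network is dominated by a long cycle. This paper shows that no long cycle is needed. Every connected graph that is not a tree has an open set of edge weights between 1 and 2 for which the flow has a stable set of equilibria away from consensus. The same weights work on all closed, multiply connected Riemannian manifolds. If the minimum degree $\delta$ is at least 100, the weights can be taken between $1$ and $1+18/\delta$. Trees have no such equilibria, so the class of graphs is optimal. With equal weights, the conclusion holds for all sufficiently sparse graphs without cut vertices, all complete graphs $K_N$ with $N\ge3$ except $K_4$, all regular graphs of large even degree, and almost all graphs.

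*Key words:* Synchronization, consensus, Riemannian manifolds, multistability, effective resistance.

## 1 Introduction

Whether a network of agents on a manifold synchronizes depends on both the manifold and the graph. Markdahl (2018, Theorem 14) showed that a closed geodesic of locally minimum length carries local minimizers of the intrinsic disagreement function of a cycle graph. They are stable if neighbors are closer than the injectivity radius, the function is $C^2$ near them, and the minimum is strict. Every closed, multiply connected manifold contains such a geodesic. This paper determines the graphs to which the obstruction extends on these manifolds. With weights that differ by at most a factor of two, it extends to every graph except the trees (Theorem 13). The hypotheses on injectivity radius, smoothness and strictness are not needed, and neither the graph nor the weights depend on the manifold. In particular, three agents always suffice.

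The closest later work also concerns rings. Markdahl (2021) treats networks dominated by one large cycle. Niu (2026) determines when the homotopy class of a ring with short edges decides whether it synchronizes. On particular manifolds, local minima of geodesic costs have been found for three planar poses (Kong et al., 2019) and studied in rotation averaging (Wilson and Bindel, 2020). In the other direction, stable configurations are excluded on several simply connected homogeneous spaces (Kajigaya, 2023; McRae and Boumal, 2024). For the Kuramoto model, which uses chordal distances, good connectivity overcomes the obstruction. Graphs of minimum degree above $\frac34(N-1)$ synchronize (Kassabov et al., 2021), as do random graphs above the connectivity threshold (Abdalla et al., 2022). Theorem 15 shows that both statements fail for the intrinsic flow on every closed, multiply connected manifold.

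The equilibria in this paper have a simple picture. One agent sits on a shortest noncontractible loop, with the rest of the network on the far side. Some of its links run clockwise and the others counterclockwise, so the forces on it cancel. Each link draws its other end slightly closer, and this keeps the link shorter than half the loop. The difficulty is to arrange that no link exceeds that length, in a graph about which nothing is assumed.

Three ingredients have precedents. Writing the tension of a network as a weighted sum of closed curves is used for maps between graphs by Thurston (2016). Averaging with the formula of Foster (1949), to control resistances without an expansion hypothesis, is used by Nachmias and Peres (2020). The division of a neighborhood into two self-supporting parts is a relative of the partition problem of Stiebitz (1996).

## 2 Preliminaries

Throughout, $(\mathcal M,g)$ is a closed, connected, smooth Riemannian manifold with distance $d_g$. It is *multiply connected* if it contains a noncontractible closed curve. In that case the lengths of such curves have a positive minimum $L$, and every noncontractible closed curve of length $L$ is a closed geodesic up to parametrization (Klingenberg, 1978). The following fact is well known, see e.g. Sormani (2007).

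**Lemma 1.** *Let $\gamma$ be a noncontractible closed curve of length $L$. Every arc of $\gamma$ of length at most $L/2$ is minimizing. If an arc from $x$ to $y$ is shorter than $L/2$, then $d_g^2$ is smooth near $(x,y)$.*

**Proof.** A shortcut would form two closed curves with the two arcs of $\gamma$ between its ends. Both are shorter than $L$ and one is noncontractible, which is impossible. An arc shorter than $L/2$ thus remains minimizing when extended, so $y$ is not a cut point of $x$. ∎

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and connected, with $N\ge2$ vertices. Vertex $i$ has neighbor set $\mathcal N_i$ and degree $k_i$. The minimum and maximum degrees are $\delta$ and $\Delta$. A *block* here means a maximal 2-connected subgraph with at least three vertices. Every graph that is not a tree has one.

Let $B$ be the edge-by-vertex incidence matrix for some orientation. The Laplacian is $\Lambda=B^\top B=D-A$, where $D$ and $A$ are the degree and adjacency matrices. The matrix $Y=B\Lambda^+B^\top$ is the orthogonal projection onto the range of $B$. Its column $e$ is the electrical flow of a unit current between the ends of $e$, and $R_e=Y_{ee}$ is the effective resistance between them (Lyons and Peres, 2016). Taking the trace gives Foster's formula $\sum_eR_e=N-1$. These matrices always refer to unit weights.

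One result from discrepancy theory is used, in Appendix B only.

**Theorem 2 (Banaszczyk, 1998).** *Let $\mathcal K\subset\mathbb R^n$ be a convex body of standard Gaussian measure at least $1/2$. For any vectors $u_1,\dots,u_r$ of Euclidean norm at most $1/5$, there are signs such that $\pm u_1\pm\dots\pm u_r\in\mathcal K$.*

## 3 Distributed control on Riemannian manifolds

### 3.1 Intrinsic consensus

Give each edge $e=\{i,j\}$ a weight $w_e=w_{ij}>0$. For $x\in\mathcal M^N$ write $d_e=d_g(x_i,x_j)$. The disagreement function and its gradient descent flow (Tron et al., 2013; Markdahl, 2018) are

$$V(x)=\tfrac12\sum_{e\in\mathcal E}w_ed_e^2,\qquad \dot x_i=\sum_{j\in\mathcal N_i}w_{ij}\log_{x_i}(x_j).\tag{1}$$

The vector field is defined when no agent is a cut point of a neighbor. A solution is an absolutely continuous curve that satisfies the equation at almost all times. The consensus manifold is $\mathcal C=\{x: x_1=\dots=x_N\}$.

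**Definition 3.** The network $(\mathcal G,w)$ is *multistable on* $\mathcal M$ if there is a nonempty compact set $\mathcal S\subset\mathcal M^N\setminus\mathcal C$ such that $V$ is smooth near $\mathcal S$, constant on $\mathcal S$, and strictly larger at all other points near $\mathcal S$. It is *universally multistable* if it is multistable on every closed, multiply connected Riemannian manifold.

If $\mathcal U$ is any small compact neighborhood of $\mathcal S$, then $\{x\in\mathcal U:V(x)<\min_{\partial\mathcal U}V\}$ is open, forward invariant, and contains $\mathcal S$. Hence $\mathcal S$ is a Lyapunov stable set of equilibria, and $\mathcal C$ is not almost globally asymptotically stable (AGAS).

### 3.2 Problem description

The goal is to find all graphs that are universally multistable for equal or nearly equal weights. The next proposition shows that trees must be excluded. It also shows that no graph is multistable for all weights. For trees, compare Tron et al. (2013).

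**Proposition 4.** *Let $\mathcal T$ be a spanning tree of $\mathcal G$ with smallest weight $w_0$. Suppose that the edges outside $\mathcal T$, if any, have total weight at most $w_0/(4N)$. Then, on any $\mathcal M$, all local minimizers of $V$ lie in $\mathcal C$, and $V$ decays exponentially along every solution of (1).*

**Proof.** Choose a minimizing geodesic for each edge, parametrized on $[0,1]$. Let $\xi_{ij}$ be its initial velocity when traversed from $x_i$, and put $F_i=\sum_jw_{ij}\xi_{ij}$. Root $\mathcal T$, and let $e$ be a tree edge with the largest $d_e$. At each vertex below $e$, bound the force of the edge to its parent by the triangle inequality. Summing gives

$$w_ed_e\le\sum_i|F_i|+2\sum_{f\notin\mathcal T}w_fd_f\le\sqrt N\|F\|+\tfrac12w_0d_e,$$

since $d_f\le Nd_e$ for every edge $f$. Thus $V\le c\|F\|^2$, where $c$ depends only on $(\mathcal G,w)$. At a local minimizer, the first variation formula gives $F=0$. Along a solution, $\dot V=-\|F\|^2\le-V/c$ almost everywhere. ∎

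### 3.3 Windings and splittings

The equilibria will be built from the following data, which do not involve the manifold.

**Definition 5.** A *winding* of $(\mathcal G,w)$ consists of phases $t_i\in\mathbb R/\mathbb Z$ and edge increments $\theta_{ij}=-\theta_{ji}\in(-\frac12,\frac12)$, not all zero, with $\theta_{ij}\equiv t_j-t_i \pmod 1$. In addition, there must be directed cycles $c_1,\dots,c_r$ and numbers $\lambda_l>0$ such that the increments along each $c_l$ are positive with sum $1$, and

$$w_e|\theta_e|=\sum_{l:\,e\in c_l}\lambda_l\qquad\text{for all }e\in\mathcal E.\tag{2}$$

**Definition 6.** Let $v\in\mathcal V$, and let $\Lambda'$ be the weighted Laplacian of $\mathcal G-v$. A *splitting at* $v$ consists of signs $\sigma\in\{\pm1\}^{\mathcal N_v}$ and a function $\phi:\mathcal V\setminus\{v\}\to\mathbb R$ such that

$$(\Lambda'\phi)_i=\begin{cases}w_{iv}(\sigma_i-\phi_i),&i\in\mathcal N_v,\\0,&\text{otherwise},\end{cases}\tag{3}$$

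$$0<\sigma_i\phi_i<1\quad\text{for all }i\in\mathcal N_v,\tag{4}$$

$$|\phi_i-\phi_j|<1\quad\text{for all edges }\{i,j\}\text{ of }\mathcal G-v.\tag{5}$$

A splitting is unaffected when all weights are multiplied by the same constant.

**Lemma 7.** *If $(\mathcal G,w)$ or one of its blocks has a splitting, then $(\mathcal G,w')$ has a winding for all $w'$ near $w$.*

**Proof.** Put $t_v=1/2$, $t_i=\phi_i/2$, $\theta_{iv}=(\sigma_i-\phi_i)/2$, and $\theta_{ij}=(\phi_j-\phi_i)/2$ for $i,j\ne v$. By (4) and (5), the increments lie in $(-\frac12,\frac12)$ and $\theta_{iv}\neq0$. By (3), $\sum_jw_{ij}\theta_{ij}=0$ for $i\ne v$, and hence also for $i=v$. So $w\theta$ is a circulation. It therefore decomposes as in (2) into directed cycles along which $\theta>0$.

Along such a cycle, $\phi$ increases strictly on each edge of $\mathcal G-v$. The cycle must thus pass through $v$. It leaves to a vertex $a$ with $\sigma_a=-1$ and returns from a vertex $b$ with $\sigma_b=1$. Its increments sum to $\frac12[(\phi_a+1)+(\phi_b-\phi_a)+(1-\phi_b)]=1$.

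For fixed $\sigma$, (3) is a nonsingular linear system, since its matrix is a grounded Laplacian. The strict inequalities (4) and (5) therefore persist when $w$ is perturbed. A winding of a block extends to $\mathcal G$ by giving every other vertex the phase of the block vertex through which it is attached. ∎

An edge of large resistance gives a splitting directly.

**Lemma 8.** *Let $\mathcal G$ be 2-connected and $e\in\mathcal E$. If $R_e>1/2$, there is a splitting with unit weights. If $R_e>1/3$, there is one with $w_e\in[1,2)$ and all other weights equal to $1$.*

**Proof.** Let $e=\{a,v\}$. Let $h$ satisfy $h_a=0$ and $h_v=1$ and be harmonic at the other vertices. By 2-connectedness, $0<h<1$ at those vertices. The total current through $\mathcal G-e$ is $C=1/R_e-1$.

Put $\alpha=w_e/(w_e+C)$ and $\phi=1-2\alpha(1-h)$. Let $\sigma_a=-1$, and let $\sigma_i=1$ for the other neighbors of $v$. Equation (3) holds at $a$ because $\alpha C=w_e(1-\alpha)$, and elsewhere because $h$ is harmonic. Conditions (4) and (5) hold if $\alpha>1/2$ and $\alpha|h_i-h_j|<1/2$ on all edges other than $e$.

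If $R_e>1/2$, then $C<1$. Take $w_e=1$, so that $\alpha>1/2$. No edge carries more than the total current, so $\alpha|h_i-h_j|\le C/(1+C)<1/2$.

If $1/3<R_e\le1/2$, then $1\le C<2$. Since $|h_i-h_j|<1$ on all edges other than $e$, any $w_e$ slightly larger than $C$ works. ∎

Conditions (3) and (4) can be met at any vertex by adjusting the weights of its edges.

**Lemma 9.** *Let $\mathcal G$ be 2-connected and $v\in\mathcal V$, and give the edges of $\mathcal G-v$ unit weights. There are weights $w_{iv}\in[\frac12,1)$ and a pair $(\sigma,\phi)$ that satisfy (3) and (4). Moreover, $\Lambda'\phi=\frac12(p-\phi)$ on $\mathcal N_v$ for a vector $p\in\mathbb R^{\mathcal N_v}$ with $\|p\|^2\le k_v+3$.*

**Proof.** A mountain pass on the edges of a cube determines all signs but one. The last sign is fixed by solving an obstacle problem. See Appendix A. ∎

### 3.4 Choice of the vertex

Condition (5) can fail if $v$ is a bottleneck of the graph, so $v$ has to be chosen with care. Define

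$$T=BD^{-1}B^\top,\qquad Z=(Y-T)^2=Y-2T+T^2,\qquad\zeta_v=\sum_{e\ni v}Z_{ee},\tag{6}$$

where $YT=TY=T$ was used. For $q\in\mathbb R^{\mathcal N_v}$, extended by zero to the other vertices, let $\phi^q$ solve

$$\phi^q_v=0,\qquad(\Lambda\phi^q)_i=q_i\quad(i\ne v).$$

Let $Kq$ be the restriction of $\phi^q$ to $\mathcal N_v$. The matrix $K$ is a principal submatrix of the inverse of a grounded Laplacian, so it is symmetric positive definite. Since $\phi^{\mathbf 1}=1$ away from $v$, we have $K\mathbf 1=\mathbf 1$.

**Lemma 10.** *We have $\sum_v\zeta_v<2\sum_v1/k_v$. In particular, some vertex satisfies $\zeta_v<2/k_v$. For every $v$ and every $q\in\mathbb R^{\mathcal N_v}$, with $s=\sum_iq_i$,*

$$q^\top Kq\le(2/\delta+\zeta_v)\|q\|^2\qquad\text{if }s=0,\tag{7}$$

$$\Bigl|\phi^q_i-\frac{q_i}{k_i}-\frac s{k_v}\Bigr|\le\sqrt{R_{iv}\zeta_v}\,\|q\|\qquad\text{for }i\in\mathcal N_v,\tag{8}$$

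$$\Bigl|\phi^q_i-\phi^q_j-\frac{q_i}{k_i}+\frac{q_j}{k_j}\Bigr|\le\sqrt{R_{ij}\zeta_v}\,\|q\|\qquad\text{for edges }\{i,j\}\text{ of }\mathcal G-v.\tag{9}$$

**Proof.** We have $\operatorname{tr}Y=N-1$, $\operatorname{tr}T=N$, and $\operatorname{tr}T^2=N+\operatorname{tr}(D^{-1}A)^2$. Therefore

$$\tfrac12\sum_v\zeta_v=\operatorname{tr}Z=-1+\sum_{\{i,j\}\in\mathcal E}\frac2{k_ik_j}<\sum_{\{i,j\}\in\mathcal E}\Bigl(\frac1{k_i^2}+\frac1{k_j^2}\Bigr)=\sum_v\frac1{k_v}.$$

Orient the edges at $v$ so that $(B\phi)_{iv}=\phi_i-\phi_v$, and regard $q$ as a vector on these edges. Then $B^\top q=\Lambda\phi^q$, so $B\phi^q=Yq$. Thus $K$ is the submatrix of $Y$ on the edges at $v$. The corresponding submatrix of $Z$ is positive semidefinite with trace $\zeta_v$, so $q^\top Zq\le\zeta_v\|q\|^2$.

By (6), $Y\preceq2T+Z$. Also $q^\top Tq=\sum_iq_i^2/k_i+s^2/k_v$. This proves (7).

The left sides of (8) and (9) are the absolute values of the entries of $r=(Y-T)q$. Since $Yr=r$, the Cauchy–Schwarz inequality gives $|r_e|\le\sqrt{R_e}\,\|r\|$. Finally, $\|r\|^2=q^\top Zq$. ∎

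## 4 Main results

### 4.1 Multistability from a winding

A winding describes an equilibrium on the circle. Placing it on a shortest noncontractible geodesic gives a minimizer on any multiply connected manifold, whatever its curvature.

**Theorem 11.** *A network with a winding is universally multistable. The set $\mathcal S$ can be chosen so that $d_e=L|\theta_e|$ for all $x\in\mathcal S$ and all edges $e$.*

**Proof.** Let $\Omega=\{x:d_e<L/2\text{ for all }e\}$. For $x\in\Omega$, join neighbors by minimizing geodesics. Each cycle $c_l$ then becomes a closed curve $c_l(x)$, of length $\ell_l(x)=\sum_{e\in c_l}d_e$.

The free homotopy class of $c_l(x)$ does not depend on the chosen geodesics and is locally constant on $\Omega$. Indeed, for $y$ equal or close to $x$, each geodesic quadrilateral $x_ix_jy_jy_i$ is shorter than $L$ and hence contractible. The set $\Omega^*\subset\Omega$ on which all $c_l(x)$ are noncontractible is therefore both open and closed in $\Omega$.

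Let $\gamma$ be a noncontractible closed geodesic of length $L$, parametrized by arc length, and put $x_i^*=\gamma(Lt_i)$. By Lemma 1, $d_e=L|\theta_e|$ at $x^*$, and each $c_l(x^*)$ traverses $\gamma$ once. Thus $x^*\in\Omega^*$.

By (2), $\sum_ew_e|\theta_e|d_e=\sum_l\lambda_l\ell_l(x)$ and $\sum_ew_e\theta_e^2=\sum_l\lambda_l$. Completing the square gives

$$V(x)-V(x^*)=\tfrac12\sum_ew_e\bigl(d_e-L|\theta_e|\bigr)^2+L\sum_l\lambda_l\bigl(\ell_l(x)-L\bigr).\tag{10}$$

On $\Omega^*$ every term on the right is nonnegative. Let $\mathcal S=\{x\in\Omega^*:V(x)=V(x^*)\}$, so that $V>V(x^*)$ on $\Omega^*\setminus\mathcal S$. By (10), $\mathcal S$ is a closed subset of the compact set $\{x:d_e=L|\theta_e|\text{ for all }e\}$, which lies in $\Omega\setminus\mathcal C$.

It remains to check smoothness at $x\in\mathcal S$. By (10), each $c_l(x)$ is a noncontractible curve of length $L$. An edge with $\theta_e\ne0$ is an arc of one of these curves and is shorter than $L/2$. So $d_e^2$ is smooth near $x$ by Lemma 1. An edge with $\theta_e=0$ has coinciding ends, and $d_g^2$ is smooth near the diagonal. ∎

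**Remark 12.** Identity (10) also applies when $\gamma$ is any closed geodesic of locally minimum length $L$, possibly contractible, provided each $L|\theta_e|$ is below the injectivity radius. For $x$ near $x^*$ the curves $c_l(x)$ are close to $\gamma$, so $x^*$ is a local minimizer. On a cycle graph with $\theta_e=w_e^{-1}/\sum_fw_f^{-1}$, these are the minimizers of Markdahl (2018, Theorem 14).

### 4.2 Arbitrary graphs

The following is the main result of the paper.

**Theorem 13.** *Let $\mathcal G$ be a connected graph that is not a tree.*

*(i) There is a nonempty open set of weights $w\in(1,2)^{\mathcal E}$ for which $(\mathcal G,w)$ is universally multistable.*

*(ii) If $\delta\ge100$, there is such a set in $(1,1+18/\delta)^{\mathcal E}$.*

**Proof.** By Lemma 7 and Theorem 11, it suffices to find a splitting of $\mathcal G$, or of a block, whose weights have ratio at most $2$ in (i) and at most $1+18/\delta$ in (ii). After scaling, the weights lie in the closed box, and any neighborhood of them meets the open box.

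*Part (i).* Replace $\mathcal G$ by a block, and let degrees and resistances refer to that block. By Lemma 8 we may assume that $R_e\le1/3$ for all edges. If $\delta\le6$, let $v$ have minimum degree. Otherwise let $v$ satisfy $\zeta_v<2/k_v$. Write $k=k_v$ and apply Lemma 9 at $v$. All weights lie in $[\frac12,1]$, and only (5) remains to be proved.

For $i\in\mathcal N_v$ put

$$q_i=\phi_i+(\Lambda'\phi)_i=w_{iv}\sigma_i+(1-w_{iv})\phi_i=\tfrac12(p_i+\phi_i).\tag{11}$$

Then $|q_i|<1$, and $\phi=\phi^q$ away from $v$. Fix an edge $f=\{a,b\}$ of $\mathcal G-v$.

Suppose that $\delta\le6$. Let $h$ be the potential of a unit current between $a$ and $b$. Since $B\phi^q=Yq$ and $Y$ is symmetric,

$$|\phi_a-\phi_b|=\Bigl|\sum_{i\in\mathcal N_v}q_i(h_i-h_v)\Bigr|.$$

The values $h_i$, $i\in\mathcal N_v$, lie in an interval of length $R_f$, and their mean is $h_v$. Hence $\sum_i|h_i-h_v|\le kR_f/2\le1$. As $|q_i|<1$, (5) follows.

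Suppose that $\delta\ge7$. Let $\bar q$ and $\bar p$ be the projections of $q$ and $p$ onto $\mathbf 1^\perp$. By (11), $(2I-K)\bar q=\bar p$. By (7), the eigenvalues of $K$ on $\mathbf 1^\perp$ are at most $4/7$. Therefore

$$\zeta_v\|\bar q\|^2\le\frac2k\Bigl(\frac7{10}\Bigr)^2(k+3)\le\frac75.$$

The entries of $\bar q$ lie in an interval of length $2$ that contains $0$, so $|\bar q_a/k_a-\bar q_b/k_b|\le2/7$. The functions $\phi^q$ and $\phi^{\bar q}$ differ by a constant away from $v$. Now (9) gives

$$|\phi_a-\phi_b|\le\tfrac27+\sqrt{\tfrac7{15}}<0.97 .$$

*Part (ii).* Work in the whole graph, and choose $v$ with $\zeta_v<2/k$, where $k=k_v$. By (7), the eigenvalues of $K$ on $\mathbf 1^\perp$ are at most $4/\delta$. Let $s\in\{0,1\}$ have the parity of $k$. Choose $\sigma$ to maximize $\sigma^\top K\sigma$ among the sign vectors with sum $s$. Put $u=\phi^\sigma$ and $\mathcal N^\pm=\{i\in\mathcal N_v:\sigma_i=\pm1\}$.

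Exchanging the signs of $a\in\mathcal N^+$ and $b\in\mathcal N^-$ cannot increase $\sigma^\top K\sigma$. This means that

$$u_a-u_b\ge K_{aa}+K_{bb}-2K_{ab}>0.$$

So there is a number $\tau$ with $\max_{\mathcal N^-}u<\tau<\min_{\mathcal N^+}u$.

The sums of $u$ over $\mathcal N^\pm$ are $\frac12(s\pm\sigma^\top K\sigma)$. Both sets have at least $(k-1)/2$ elements, and $\sigma^\top K\sigma\le1/k+4k/\delta$. Since $\tau$ lies between the two averages,

$$|\tau|\le\frac{1+1/k+4k/\delta}{k-1}\le\frac{5.1}\delta.$$

Moreover, $R_{iv}=K_{ii}\le1/k+4/\delta\le5/\delta$. By (8),

$$|u_i|\le2/\delta+\sqrt{10/\delta}<0.34\qquad(i\in\mathcal N_v).$$

The maximum principle extends this bound to all vertices. Hence $\phi=u-\tau$ satisfies (4) and (5).

Keep unit weights on $\mathcal G-v$. Then $(\Lambda'\phi)_i=\sigma_i-u_i$ on $\mathcal N_v$, and $\Lambda'\phi$ vanishes elsewhere. So (3) holds with

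$$w_{iv}^{-1}=1+\frac\tau{\sigma_i-u_i}\in\Bigl[1-\frac8\delta,\,1+\frac8\delta\Bigr].$$

The ratio of any two weights is at most $1+16/(\delta-8)\le1+18/\delta$. ∎

Together with Proposition 4, this gives a classification.

**Corollary 14.** *Let $\mathcal M$ be closed and multiply connected. All local minimizers of $V$ lie in $\mathcal C$ for every $w\in[1,2]^{\mathcal E}$ if and only if $\mathcal G$ is a tree.*

### 4.3 Equal weights

For most graphs the weights need not be adjusted at all.

**Theorem 15.** *A connected graph with equal weights is universally multistable in each of the following cases.*

*(i) It has a block with $n$ vertices and fewer than $2n-2$ edges.*

*(ii) It is the complete graph $K_N$ with $N\ge3$ and $N\ne4$.*

*(iii) For some $\rho\ge1$, it satisfies $\Delta\le\rho\delta$, at least $N/\rho$ of its vertices have even degree, and $\delta\ge\delta_0(\rho)$. The threshold $\delta_0$ depends only on $\rho$.*

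**Proof.** (i) By Foster's formula, some edge of the block has $R_e>1/2$. Apply Lemmas 8 and 7 and Theorem 11.

(ii) Divide the vertices into three classes of sizes $n_1,n_2,n_3<N/2$. This is possible for $N=3$ and for $N\ge5$. Let the increments be zero within classes. From class 1 to 2, from 2 to 3, and from 3 to 1, let them be $n_3/N$, $n_1/N$ and $n_2/N$. They sum to $1$, so they come from phases. As cycles take all triangles with one vertex in each class, with $\lambda_l=1/N$. An edge between classes 1 and 2 lies in $n_3$ of these triangles, and similarly for the other pairs. So (2) holds for unit weights, and Theorem 11 applies.

(iii) Appendix B constructs a splitting with unit weights. ∎

Case (i) covers all cycles, all triangle-free planar graphs other than trees, and all cubic graphs other than $K_4$. In case (ii), different partitions give disjoint stable sets, so there are at least $(1-o(1))3^N/6$ of them. Case (iii) covers all regular graphs of sufficiently large even degree, and also random graphs.

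**Corollary 16.** *Suppose that $Np/\log N\to\infty$ and $N(1-p)\to\infty$. With probability tending to one, the random graph $G(N,p)$ with equal weights is universally multistable. Taking $p=1/2$, this holds for almost all graphs.*

**Proof.** With probability tending to one, the graph is connected and all its degrees are $(1+o(1))Np$. For $i\ne j$,

$$\mathbb E(-1)^{k_i+k_j}=(1-2p)^{2(N-2)}\to0.$$

Hence $N^{-1}\sum_i(-1)^{k_i}\to0$ in mean square, so about half of the degrees are even. Apply Theorem 15(iii) with $\rho=3$. ∎

## 5 An exceptional network

Theorem 13(i) becomes false if the weights are required to be equal.

**Example 17.** Consider $K_4$ with equal weights on the circle $\mathbb R/\mathbb Z$, and let $(t_i)$ be a local minimizer of $V$. No two agents are antipodal, since $V$ would then have a concave corner as a function of either one. The forces on each agent cancel, which gives $4t_i\equiv\sum_jt_j \pmod 1$. All phase differences are therefore multiples of $1/4$. Without antipodal pairs, at most two phases are occupied. With exactly two, the forces do not cancel. So every local minimizer lies in $\mathcal C$.

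This network is a borderline case. All its edges have $R_e=1/2$, and by the proof of Lemma 8, any sufficiently small increase of one weight makes it universally multistable. This paper does not decide whether $K_4$ is the only 2-connected exception for equal weights.

## 6 Conclusions

On a closed, multiply connected manifold, the obstruction to intrinsic synchronization is present over every connected graph that contains a cycle, for suitable weights within a factor of two of each other. The adjustment of the weights tends to zero as the minimum degree grows, and for almost all graphs none is needed. A guarantee of almost global synchronization that tolerates such variations in the gains is therefore possible only on a tree. The results concern the flow (1). They do not carry over to the extrinsic flow, which synchronizes over complete graphs on the circle.

## Appendix A. Proof of Lemma 9

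Let $P$ be the diagonal indicator matrix of $\mathcal N_v$, and put $H=2\Lambda'+P$. This matrix is positive definite with nonpositive off-diagonal entries. It is irreducible because $\mathcal G-v$ is connected, so all entries of $H^{-1}$ are positive. Also $H\mathbf 1=P\mathbf 1$. Vectors on $\mathcal N_v$ are extended by zero.

*Step 1: a mountain pass.* The function $Q(z)=z^\top H^{-1}z$ is strictly convex on the cube $[-1,1]^{\mathcal N_v}$, whose dimension is at least two. Consider the simple polygonal paths from $-\mathbf 1$ to $\mathbf 1$ along edges of the cube. Let $c$ be the largest value of $\min Q$ over such a path. Among the paths that attain $c$, choose one with the fewest points where $Q=c$. Strict convexity makes this number finite.

Let $z$ be one of these points, and put $\psi=H^{-1}z$. The partial derivatives of $Q$ at $z$ are $2\psi_i$. We have $z\ne\pm\mathbf 1$, since $Q$ initially decreases along every edge leaving those two vertices.

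Suppose that a two-dimensional face contains the one or two edges of the path through $z$, and that the derivative of $Q$ at $z$ is nonnegative in all directions into this face. By strict convexity, $Q>c$ on the rest of the face. Replace those edges by the other edges of the face and erase loops. The new path has $Q\ge c$ and fewer points at level $c$. This contradicts the choice of $c$ or of the path, so there is no such face.

If $z$ were a vertex, the two edges of the path at $z$ would span such a face. Hence $z$ is interior to an edge, in some direction $j$, and $\psi_j=0$. If $z_i\psi_i\le0$ for some $i\ne j$, the directions $i$ and $j$ would span such a face. Therefore

$$\psi_j=0,\qquad z_i=\pm1\ \text{ and }\ z_i\psi_i>0\quad\text{for }i\in\mathcal N_v\setminus\{j\}.$$

Replacing $z$ by $-z$ if necessary, assume $0\le z_j<1$. Let $\sigma_j=1$, and $\sigma_i=z_i$ for $i\ne j$. The set $\mathcal N^-=\{i:\sigma_i=-1\}$ is nonempty, since otherwise $\psi_j>0$.

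*Step 2: an obstacle problem.* Choose $\eta>0$ smaller than $(1-z_j)/H_{jj}$ and smaller than $|\psi_i|$ for all $i\in\mathcal N^-$. Let $\phi$ minimize $\frac12\phi^\top H\phi-\sigma^\top\phi$ subject to $\phi_i\le-\eta$ for $i\in\mathcal N^-$. Then

$$H\phi=\sigma-\mu,$$

where $\mu\ge0$, and $\mu_i>0$ only if $i\in\mathcal N^-$ and $\phi_i=-\eta$. With $\mathbf e_j$ the $j$th unit vector, the difference $\chi=\phi-\psi$ satisfies

$$H\chi=(1-z_j)\mathbf e_j-\mu.\tag{12}$$

We claim that $\chi\ge0$. Let $\chi_-=\max(-\chi,0)$. Wherever $\mu_i>0$ we have $\chi_i>0$, so (12) gives $\chi_-^\top H\chi\ge0$. The signs of the off-diagonal entries of $H$ give $\chi_-^\top H\chi\le-\chi_-^\top H\chi_-$. Hence $\chi_-=0$.

Row $j$ of (12) now gives $\chi_j\ge(1-z_j)/H_{jj}>\eta$. Together with $\phi\ge\psi$ and the constraints, this shows that $\sigma_i\phi_i>0$ on $\mathcal N_v$. Summing all rows of (12) gives

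$$\sum_i\mu_i=1-z_j-\sum_{i\in\mathcal N_v}\chi_i<1-\eta.$$

*Step 3: the weights.* Put

$$p=\sigma-\mu,\qquad w_{iv}=\frac12\Bigl(1+\frac{\mu_i}{1-\eta}\Bigr)\in\bigl[\tfrac12,1\bigr).$$

The equation $H\phi=p$ says that $\Lambda'\phi=\frac12(p-\phi)$ on $\mathcal N_v$ and $\Lambda'\phi=0$ elsewhere. This is (3), because $\sigma_i-\phi_i=-(1-\eta)$ wherever $\mu_i>0$. Also

$$\|p\|^2=k_v+\sum_i(2\mu_i+\mu_i^2)\le k_v+3.$$

Finally, let $W$ be the diagonal matrix with entries $w_{iv}$ on $\mathcal N_v$ and zero elsewhere. By (3), $(\Lambda'+W)(\mathbf 1\mp\phi)=W(\mathbf 1\mp\sigma)$. The right side is nonnegative and nonzero, since $\sigma$ takes both signs. The inverse of $\Lambda'+W$ has positive entries. So $|\phi_i|<1$, which completes (4). ∎

## Appendix B. Proof of Theorem 15(iii)

By Lemma 10, $\sum_v\zeta_v<2N/\delta$. Hence some vertex $v$ of even degree $k$ has $\zeta_v<2\rho/\delta$. We construct signs $\sigma$ with sum zero such that $(\sigma,\phi^\sigma)$ is a splitting with unit weights. Equation (3) holds by the definition of $\phi^\sigma$. Below, $o(1)$ refers to $\delta\to\infty$ with $\rho$ fixed, uniformly in the graph.

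From (6) and $\Lambda=D-A$ we get $Y=T+BD^{-1}AD^{-1}B^\top+Z$. Write the submatrix of $\delta Z$ on the edges at $v$ as the Gram matrix of vectors $y_i\in\mathbb R^k$, $i\in\mathcal N_v$. Then $\sum_i\|y_i\|^2\le2\rho$. For $\sigma$ with sum zero,

$$\delta\phi^\sigma_i=\frac{\delta}{k_i}\sigma_i+\sum_{j\in\mathcal N_v}\bigl(E_{ij}+\langle y_i,y_j\rangle\bigr)\sigma_j,\qquad E_{ij}=\frac\delta{k_j}\Bigl(\frac{A_{ij}}{k_i}-\frac1k\Bigr).\tag{13}$$

Here $\delta/k_i\ge1/\rho$ and $|E_{ij}|\le1/\delta$. The aim is to keep the sum in (13) from reversing the sign of the first term.

Number the neighbors so that $\|y_1\|\ge\dots\ge\|y_k\|$, and put $\varepsilon=\rho^{-3/2}/100$. Choose $m_0=m_0(\rho)$ with $\varepsilon^2\sum_{m=1}^{m_0}1/m>2\rho$, and assume $\delta>2m_0$. Then some $m\in\{1,\dots,m_0\}$ satisfies

$$m\|y_{m+1}\|^2\le\varepsilon^2.$$

The signs are chosen in three groups.

*The first $m$ indices.* Choose their signs to maximize the norm of $a=\sum_{j\le m}\sigma_jy_j$. Changing one sign does not increase the norm, so $\sigma_i\langle y_i,a\rangle\ge0$ for $i\le m$. Since $\|a\|\le\sqrt{2\rho m}$, we have $|\langle y_i,a\rangle|\le\varepsilon\sqrt{2\rho}$ for $i>m$. The terms $E_{ij}$ of this group contribute at most $m/\delta=o(1)$ to (13).

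*The last $m$ indices.* Give them the signs $-\sigma_1,\dots,-\sigma_m$. They satisfy $\|y_j\|^2\le2\rho/(k-m)$, so this group contributes $o(1)$ to (13) for every $i$.

*The remaining $k-2m$ indices.* Their number is even. Pair them arbitrarily, and require opposite signs within each pair, so that $\sigma$ has sum zero. For these indices put

$$b_j=\bigl(y_j,\ \delta^{1/4}(E_{ij})_{i\in\mathcal N_v}\bigr)\in\mathbb R^k\times\mathbb R^k.$$

Then $\|b_j\|\le\varepsilon+\sqrt\rho\,\delta^{-1/4}\le2\varepsilon$ for large $\delta$. Consider the closed convex set

$$\mathcal K=\bigl\{(\xi,\xi'):|\langle y_i,\xi\rangle|\le3\sqrt\rho\ \text{ and }\ |\xi'_i|\le\delta^{1/4}\text{ for all }i\bigr\}.$$

By Chebyshev's inequality and the Gaussian tail bound, its Gaussian measure is at least $1-\frac29-2\rho\delta e^{-\sqrt\delta/2}$. This exceeds $1/2$ for large $\delta$. Apply Theorem 2 to the intersection of $\mathcal K$ with a large ball and to the vectors $(b_j-b_{j'})/(20\varepsilon)$, one for each pair $\{j,j'\}$. It gives signs for this group with $\sum_j\sigma_jb_j\in20\varepsilon\mathcal K$. The group therefore contributes at most $60\varepsilon\sqrt\rho+20\varepsilon$ in absolute value to (13), for every $i$.

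Combining the three groups,

$$\delta\,\sigma_i\phi_i^\sigma\ge\frac1\rho-\varepsilon\bigl(\sqrt{2\rho}+60\sqrt\rho+20\bigr)-o(1)\ge\frac{0.18}\rho-o(1),$$

which is positive for large $\delta$. The same estimates, with $|\langle y_i,a\rangle|\le2\rho\sqrt{m_0}$, bound $\delta|\phi_i^\sigma|$ by a constant depending only on $\rho$. For large $\delta$ we thus have $|\phi^\sigma|<1/2$ on $\mathcal N_v$, and on all vertices by the maximum principle. This proves (4) and (5). ∎
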